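# Logarithmic Hardness of Minimizing Seed Sets under the Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—The *J-MIN-Seed* problem of Long and Wong asks for a smallest seed set whose expected influence in a social network is at least $J$. It is NP-hard, and for $J<n$ a greedy algorithm approximates it within $O(\log n)$ on networks with $n$ nodes. Under the Independent Cascade model, Set Cover gives a lower bound of the same order. That reduction fails under the Linear Threshold (LT) model with uniformly random thresholds. We prove a matching lower bound for this model on directed networks. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, no polynomial-time algorithm achieves ratio $c\ln n$, where $c>0$ is an absolute constant. The bound holds when every node weights its in-neighbors equally and $J=\lfloor n/2\rfloor$. We also prove that, for every sufficiently small fixed $\epsilon>0$, it is NP-hard to reach influence $(1-\epsilon)J$ with $c\ln(1/\epsilon)$ times the optimal number of seeds. Both bounds match the greedy guarantees up to constant factors.

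## I. INTRODUCTION

A viral marketing campaign pays a few users, the *seeds*, and relies on them to pass a product on to others. An advertiser who must reach $J$ users in expectation wants to pay as few seeds as possible. Long and Wong [1] named this problem *J-MIN-Seed*. Their Theorem 1 states that it is NP-hard under both the Independent Cascade (IC) model and the Linear Threshold (LT) model, and they proposed a greedy algorithm for it. Later work showed that greedy selection has ratio $O(\log n)$ whenever $J<n$ [2, 3].

Can another algorithm do substantially better? Under the IC model it cannot, because the model contains Set Cover. One joins each set to its elements by edges of probability 1, and any one chosen set then influences an element with certainty.

This encoding is unavailable under the LT model, where the weights entering a node sum to at most 1. If an element belongs to ten sets and weights them equally, one chosen set influences it with probability only $1/10$. One could instead string the ten sets along a path that leads to the element. However, the paths of different elements would share nodes, and influence would cross from one path to another at every shared node. Goyal et al. [2] nevertheless conjectured that the logarithmic factor is hard to improve under LT as well.

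We prove that the logarithmic order is necessary. Our contributions are the following.

Firstly, we strengthen the LT part of Theorem 1 of [1] from NP-hardness to $\Omega(\log n)$-hardness of approximation, assuming $\mathrm{NP}\not\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. The strongest earlier lower bounds known to us exclude only constant ratios, and they concern the special target $J=n$. Our bound holds when $J$ is any fixed fraction of $n$ below 1. It remains logarithmic if the algorithm may miss the target by $n^{1-a}$ users, for fixed $a\in(0,1]$.

Secondly, assuming only $\mathrm P\ne\mathrm{NP}$, we show that the factor $O(\log(1/\epsilon))$ paid by greedy selection to reach $(1-\epsilon)J$ has the right order for small fixed $\epsilon$.

Both results come from one deterministic reduction, which produces directed networks with cycles. We do not obtain the leading constant 1 conjectured in [2].

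Section II reviews related work, and Section III states the results. The reduction has three stages, given in Sections IV, V and VI. Section VII concludes. The proofs are in the Appendix.

## II. RELATED WORK

Section II-A recalls the diffusion model. Sections II-B and II-C discuss earlier results and the ideas that we borrow.

### A. Diffusion Model

An LT network [4] is a directed graph $G(V,E)$ with weights $w_{u,v}\ge0$ such that $\sum_u w_{u,v}\le1$ for every $v$. Each node draws an independent uniform threshold from $[0,1]$. The seeds are influenced at the start. Any other node becomes influenced once the total weight from its influenced in-neighbors reaches its threshold. We write $\sigma(S)$ for the expected final number of influenced nodes under seed set $S$.

We call the network *uniform* if $w_{u,v}=1/\mathrm{indeg}(v)$ on every edge. This is the LT weighting used in the experiments of [1].

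It matters that the thresholds are random. With prescribed thresholds the influence is not submodular, and much stronger hardness is known [5]. The LT argument in [1] prescribes the thresholds. For random thresholds, NP-hardness follows from the Vertex Cover reduction in [4].

### B. Seed Minimization

Let OPT be the optimal number of seeds. Long and Wong [1] give an additive bound and an instance-dependent ratio for greedy selection. Goyal et al. [2, Theorem 1] show that greedy selection reaches influence $J-\Delta$ with at most $(1+\ln(J/\Delta))\mathrm{OPT}$ seeds. Zhang et al. [3, Theorem 3] remove the shortfall for $J<n$, using at most
$$\Big\lceil\ln\frac{2Jn}{n-J}\Big\rceil\mathrm{OPT}+1$$
seeds. They need only inverse-polynomially accurate estimates of $\sigma$, so sampling gives a randomized polynomial-time algorithm.

The logarithmic lower bounds in [2, 3] rest on Feige's theorem on Set Cover [6]. They apply to general submodular functions and to the IC model, respectively. Under LT, the companion problem of influence maximization is APX-hard, even on acyclic graphs [7].

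### C. Hitting Cycles

Consider a uniform network in which every node has an in-neighbor. By Property 1 below, $\sigma(S)=n$ exactly when $S$ meets every directed cycle. So the case $J=n$ contains Directed Feedback Vertex Set. That problem is hard to approximate within every constant under the Unique Games Conjecture (see [8]), and a recent preprint obtains NP-hardness for every constant [9]. We use neither result.

The closest work in technique is by Guruswami and Lee [10]. They show that, for constant $r\ge3$, hitting all cycles of length at most $r$ is hard to approximate within $r-1-\epsilon$. We share their plan of replacing vertices by many copies so that only intended cycles are short. Our setting needs more: the gap must be linear in the cycle length while the out-degree stays bounded by an absolute constant. A random walk then follows a cycle of logarithmic length with inverse-polynomial probability.

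Several ingredients are classical. Encoding an assignment by linear forms is standard in probabilistically checkable proofs [11]. Degree reduction by expander clouds goes back to Papadimitriou and Yannakakis [12]. Our balanced contexts use the expansion of random Cayley graphs [13]. Preserving girth by joining distant vertices follows Erdős and Sachs [14].

## III. PROBLEM

Section III-A states the problem and the main theorems. Section III-B lists the known results that we use and the reduction behind the theorems.

### A. Problem Definition

*Problem 1 (J-MIN-Seed [1]):* The input is a network with $n$ nodes and an integer $J\le n$. The task is to find a set $S$ of minimum size subject to $\sigma(S)\ge J$. This minimum is denoted by OPT. ■

*Theorem 1:* There is an absolute constant $c>0$ such that the following holds for all fixed $\rho\in(0,1)$ and $a\in(0,1]$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, no polynomial-time algorithm returns, for every sufficiently large uniform LT network with $J=\lfloor\rho n\rfloor$, a set $S$ with
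$$\sigma(S)\ge J-n^{1-a}\qquad\text{and}\qquad |S|\le c\,a\ln n\cdot\mathrm{OPT}.$$
In particular, under this assumption *J-MIN-Seed* has no polynomial-time $(c\ln n)$-approximation. The same holds for bounded-error randomized algorithms, with BPTIME in place of DTIME. ■

Together with [3], this shows that the best ratio of a randomized polynomial-time algorithm for $J<n$ is $\Theta(\log n)$, under the BPTIME assumption.

*Theorem 2:* There is an absolute constant $c>0$ such that the following holds for every sufficiently small fixed $\epsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every uniform LT network and every $J<n$, a set $S$ with $\sigma(S)\ge(1-\epsilon)J$ and $|S|\le c\ln(1/\epsilon)\cdot\mathrm{OPT}$. ■

### B. Properties

The *reverse walk* from a node repeatedly moves to an independent uniformly random in-neighbor. It stops only at a node that has no in-neighbor. It *succeeds* if it visits a seed before it visits any node for the second time, and it *fails* otherwise. The live-edge description of the LT model gives the following.

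*Property 1 ([4]; see also [15, Remark 2.4]):* In a uniform LT network, the probability that $v$ is influenced equals the probability that the reverse walk from $v$ succeeds. ■

A *formula* will mean a 3CNF formula in which each clause has three distinct variables and each variable occurs in exactly five clauses. With $N$ variables it has $m=5N/3$ clauses.

*Property 2 ([6]):* There is a constant $\gamma\in(0,1)$ for which it is NP-hard to distinguish satisfiable formulas from *far* formulas, namely those in which every assignment violates at least $\gamma m$ clauses. ■

*Property 3 ([16]):* Given a sufficiently large integer $K_0$, one can construct in time polynomial in $K_0$ a simple 6-regular graph on $K$ vertices, where $K_0\le K=O(K_0)$. Its second largest adjacency eigenvalue is at most $2\sqrt5$, and its girth is at least $\frac23\log_5K$. ■

These are the Ramanujan graphs $X^{5,q}$, for a suitable prime $q\equiv1\pmod 4$.

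Theorems 1 and 2 follow from the next statement. Throughout, $\log$ without a subscript has base 2.

*Theorem 3 (Gap Reduction):* There are absolute constants $c_0,c_1>0$ with the following property. Let $\varphi$ be a formula with $N$ variables, let $k\ge2$ be a power of two, and let $M_0\ge1$ be an integer. Put $\delta=2^{-1200k}$. One can deterministically construct a uniform LT network with $n$ nodes, where
$$M_0\le n\le M_0\,(2^kN^{\log k})^{c_1},$$
and an integer $s$ with $c_0ks\le\delta^2n$. The running time is polynomial in the displayed upper bound. Moreover:

1. If $\varphi$ is satisfiable, some set of $s$ seeds has influence at least $(1-\delta^2)n$.
2. If $\varphi$ is far, every set of at most $c_0ks$ seeds has influence at most $(1-\delta)n$. ■

## IV. CLAIM SYSTEM

The first stage turns $\varphi$ into *claims* about hash values of an assignment. The claims are connected by *rules* of the form "if this claim is true, then one of these six is true". We define the system in Section IV-A and analyze it in Section IV-B.

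### A. Construction

Let $A=\mathbb F_2^{\log k}$, so that $|A|=k$, and let $\Omega=[N]\times A$. Set
$$\theta=\frac{\gamma}{12},\qquad \xi=\frac{\theta^2}{1000},\qquad \beta=\frac{\theta\gamma^2}{16},\qquad W=\Big\lceil\frac{2}{\xi^2}\ln\frac k\xi\Big\rceil=O(\log k).$$

A *context* is a tuple $\omega=((x_1,d_1),\dots,(x_W,d_W))\in\Omega^W$. A *claim* is a pair $(\omega,y)$ with $y\in A$. It is *true* under an assignment $\alpha:[N]\to\{0,1\}$ if
$$\sum_{i=1}^W\alpha(x_i)d_i=y.$$
Thus exactly one of the $k$ claims of each context is true.

A *line* in direction $i$ is a set of $|\Omega|$ contexts obtained by fixing all entries except the $i$-th. Every context lies on $W$ lines. For a line $\Lambda$, let $\Lambda(x,e)$ be its context whose varying entry is $(x,e)$.

A *test* is a pair $T=(C,e)$, where $C$ is a clause and $e\in A$. For a line $\Lambda$ and $z\in A$, the test has three *outcomes at* $(\Lambda,z)$, one for each literal of $C$. If the literal is satisfied by $x=\tau$, with $\tau\in\{0,1\}$, its outcome is the claim
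$$(\Lambda(x,e),\ z+\tau e).$$

For each claim $(\omega,y)$, direction $i$ and ordered pair of tests $(T_0,T_1)$, we create a rule with *head* $(\omega,y)$. Let $\Lambda$ be the line through $\omega$ in direction $i$. The *body* of the rule lists the outcomes of $T_0$ at $(\Lambda,y)$, followed by the outcomes of $T_1$ at $(\Lambda,y+d_i)$. Rules and body entries are counted with multiplicity. Each claim is the head of $R=W(mk)^2$ rules.

### B. Theoretical Analysis

*Lemma 1:* Each claim occurs exactly $6R$ times in bodies. Under a satisfying assignment, each rule with a true head has a true claim in its body. ■

So a satisfying assignment gives a set of claims, of density $1/k$, that no rule escapes. We will show that for a far formula, even sets of small constant density are easy to escape. We first discard some contexts.

A context is *balanced* if $\frac1W\sum_i(-1)^{\langle u,d_i\rangle}\le\xi$ for every nonzero $u\in A$. Given a set $\mathcal C$ of contexts, a line is *clean* if fewer than $\theta|\Omega|$ of its contexts lie outside $\mathcal C$. We call $\mathcal C$ a *core* if each of its contexts is balanced and lies on at least $\theta W/2$ clean lines.

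*Lemma 2:* For every set $Z$ of at most $\xi|\Omega|^W$ contexts, there is a core that is disjoint from $Z$ and contains at least half of all contexts. ■

A *core claim* is a claim whose context belongs to the core.

*Lemma 3 (Escape):* Let $\varphi$ be far and fix a core. Let $B$ be a set of core claims with at most $\xi k$ claims in each context. Call a core claim *free* if it is not in $B$. Then all but at most $|B|/56$ core claims are the head of at least $\beta R$ rules whose six body claims are free. ■

## V. DEGREE REDUCTION

The second stage gives the system bounded degree and removes its unintended short cycles. Section V-A describes the construction, and Section V-B shows that escaping remains cheap.

### A. Construction

Let $L=28800k$. Take a graph $H$ from Property 3 with $K_0=100kR\cdot12^L$. Its girth exceeds $L$, because $12^2>5^3$. Orient $H$ along an Euler tour, so that every in-degree and out-degree is 3.

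Replace each claim by a *cloud* of $K$ *ports*, which is a copy of the vertex set of $H$. Let $X$ be the set of all ports, so that $|X|=|\Omega|^WkK$. A port is true when its claim is true.

A *link* is a tuple $(p_0;p_1,\dots,p_r)$ of distinct ports, with head $p_0$ and body $p_1,\dots,p_r$. A *group* is a tuple $(p_1,\dots,p_k)$ that contains one port from each of the $k$ clouds of one context. We create:

1. a *cloud link* $(p;q)$ for each arc $p\to q$ of $H$ in each cloud;
2. for each rule, $\mu=\lfloor K/(28R)\rfloor$ *rule links*, each taking its head and its six body ports from the corresponding clouds;
3. for each context, $\lfloor K/4\rfloor$ groups.

The *skeleton* $F$ is an undirected multigraph on $X$. Each link or group contributes its own *basic cycle*, which passes through its ports in the listed order. For a cloud link, this is a pair of parallel edges.

We insert all cloud links first. We then insert the rule links and groups one at a time. For each, we choose ports that belong to no earlier rule link or group and that are pairwise at distance more than $L$ in the current skeleton.

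### B. Theoretical Analysis

*Lemma 4:* These choices can always be made greedily. In the final skeleton, every cycle with at most $L$ edges is basic. ■

A *derivation* of a port $p$ is a finite rooted tree labeled by ports, with $p$ at the root. Each internal vertex and its children must be labeled by the head and the body of a link. The *size* of a derivation is its number of vertices. It *avoids* a set $U\subseteq X$ if none of its leaves has a label in $U$.

*Lemma 5 (Small Derivations):* There is an absolute constant $\epsilon_0\in(0,1)$ with the following property. Let $\varphi$ be far and let $U\subseteq X$ satisfy $|U|\le\epsilon_0|X|$. Then for at least $|X|/(20k)$ groups, the $k$ ports of the group have derivations that avoid $U$ and have total size at most $40k$. ■

The linear bound $40k$ is what makes the final hardness factor logarithmic.

## VI. SOCIAL NETWORK CONSTRUCTION

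The last stage expresses derivations as closed walks (Section VI-A), and closed walks as lost influence (Section VI-B).

### A. Tour Digraph

The *tour digraph* $D$ has four vertices for each port $p$, joined by the *internal arcs*
$$p^{\rm in}\to p^{\rm pre}\to p^{\rm mid}\to p^{\rm out}.$$
A link $(p_0;p_1,\dots,p_r)$ contributes the arcs
$$p_0^{\rm in}\to p_1^{\rm in},\qquad p_j^{\rm out}\to p_{j+1}^{\rm in}\quad(1\le j<r),\qquad p_r^{\rm out}\to p_0^{\rm out}.$$
A group $(p_1,\dots,p_k)$ contributes the arcs $p_j^{\rm out}\to p_{j+1}^{\rm in}$, with indices modulo $k$.

In other words, a walk may bypass $p^{\rm mid}$ by traversing the whole body of a link with head $p$. The non-internal arcs of $D$ correspond one-to-one to the edges of $F$.

*Lemma 6:* Under a satisfying assignment, every directed cycle of $D$ with at most $L$ arcs contains $p^{\rm mid}$ for some true port $p$. ■

*Lemma 7:* Suppose the ports of a group $(p_1,\dots,p_k)$ have derivations that avoid $U$ and have total size at most $40k$. Then $D$ has a closed walk from $p_1^{\rm in}$ with at most $160k$ arcs that visits at least one mid vertex and visits no $p^{\rm mid}$ with $p\in U$. ■

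### B. The Network

Let $M=2|X|M_0$. Each vertex of $D$ becomes a *class* of nodes. The class of a mid vertex is a single node, and every other class has $M$ nodes. We add a class of $M$ *relay* nodes and one *hub* node. The in-neighbors are as follows.

- For each arc $u\to u'$ of $D$, every node of class $u'$ is an in-neighbor of every node of class $u$.
- Every relay node is an in-neighbor of every node in the classes $p^{\rm in}$ and $p^{\rm out}$, for all $p$.
- The hub is the only in-neighbor of each relay node, and the hub has no in-neighbor.

The weights are uniform. The number of nodes is
$$n=3M|X|+|X|+M+1\le5M|X|. \tag{1}$$

A reverse walk follows the arcs of $D$ until it enters a relay node, and then it moves to the hub. A port is the head of three cloud links, is the body of three cloud links, and belongs to at most one rule link or group. This gives the following.

*Observation 1:* The in-neighbors of a node in class $p^{\rm in}$ or $p^{\rm out}$ form at most six classes, each of size $M$. One of them is the relay class. ■

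If $\varphi$ is satisfiable, we seed the hub and the true mid nodes. A reverse walk can then fail only by avoiding the relays for $L$ steps. If $\varphi$ is far, even $\Omega(k)$ times as many seeds leave many closed walks that are far shorter than $L$. The proof of Theorem 3 compares the two failure probabilities.

## VII. CONCLUSION

We have shown that *J-MIN-Seed* under the LT model with random thresholds is hard to approximate within $\Omega(\log n)$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. For $J<n$, this matches the greedy ratio up to a constant factor. Our constant is very small, and we have not tried to optimize it. Three questions remain: what the sharp constant is, whether $\mathrm P\ne\mathrm{NP}$ suffices for the logarithmic bound, and whether the bound holds on acyclic networks.

## APPENDIX: PROOF OF LEMMAS/THEOREMS

**Proof of Lemma 1.** An occurrence of a claim $(\omega',y')$ in a body is specified by:

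- the direction $i$ ($W$ choices);
- which of the two tests produces it (2 choices);
- the clause of that test, which must contain the $i$-th variable of $\omega'$ (5 choices);
- the other test ($mk$ choices);
- the $i$-th entry of the head's context ($Nk$ choices).

The vector of the producing test and the value $y$ of the head are then determined. The total is $10WmNk^2=6R$, since $10N=6m$.

Now let $\alpha$ satisfy $\varphi$, and consider a rule with data $(i,T_0,T_1)$ and a true head $(\omega,y)$. Put $h=\alpha(x_i)$. The body contains the outcomes of $T_h=(C,e)$ at $(\Lambda,z)$, where
$$z=y+hd_i=\sum_{j\ne i}\alpha(x_j)d_j.$$
Some literal of $C$ is satisfied, say by $\alpha(x)=\tau$. Its outcome $(\Lambda(x,e),z+\tau e)$ is true. ■

**Proof of Lemma 2.** For a uniformly random context and $u\ne0$, the signs $(-1)^{\langle u,d_i\rangle}$ are independent and uniform. By Hoeffding's inequality and a union bound, the fraction of unbalanced contexts is at most $k\exp(-\xi^2W/2)\le\xi$. Let $Z_0$ consist of $Z$ and the unbalanced contexts. Then $|Z_0|\le2\xi|\Omega|^W$.

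Remove the contexts of $Z_0$ in any order. Then, as long as some remaining context lies on fewer than $\theta W/2$ lines that are clean for the remaining set, remove it. What is left is a core. Let $Z_1$ be the set of all removed contexts.

Call a removed context *early* on a line through it if fewer than $\theta|\Omega|$ contexts of that line were removed before it. A line with $j$ removed contexts has $\min\{j,\lceil\theta|\Omega|\rceil\}\ge\theta j$ early ones. So there are at least $\theta W|Z_1|$ early context–line pairs.

A context of $Z_1\setminus Z_0$ is early exactly on the lines that were clean just before its removal. Hence
$$\theta W|Z_1|\le W|Z_0|+\tfrac12\theta W|Z_1|.$$
It follows that $|Z_1|\le2|Z_0|/\theta\le(4\xi/\theta)|\Omega|^W\le|\Omega|^W/2$. ■

**Proof of Lemma 3.** The proof has three parts. Write $B_\omega=\{y:(\omega,y)\in B\}$.

Firstly, we show that
$$\sum_\omega\sum_{i=1}^W|B_\omega\cap(B_\omega+d_i)|\le2\xi W|B|. \tag{2}$$
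Only core contexts contribute, and they are balanced. For such a context, let $f$ be the indicator of $B_\omega$ and put $\hat f(u)=\frac1k\sum_yf(y)(-1)^{\langle u,y\rangle}$. Then
$$|B_\omega\cap(B_\omega+d)|=k\sum_u\hat f(u)^2(-1)^{\langle u,d\rangle},\qquad \hat f(0)=\sum_u\hat f(u)^2=\frac{|B_\omega|}k.$$
The average of the first expression over $d=d_1,\dots,d_W$ is therefore at most $|B_\omega|^2/k+\xi|B_\omega|\le2\xi|B_\omega|$. Summing over contexts gives (2).

Secondly, we bound the number of places where few tests escape. For a clean line $\Lambda$ and $z\in A$, call a test *good* if its three outcomes at $(\Lambda,z)$ are free. Call $(\Lambda,z)$ *blocked* if fewer than $\gamma mk/2$ tests are good. Define
$$P(\Lambda,z)=\{(x,e)\in\Omega:\ z\in B_{\Lambda(x,e)}\text{ and }z+e\in B_{\Lambda(x,e)}\}.$$

For each $e\in A$, define an assignment $\alpha_e$ by setting $\alpha_e(x)=0$ if $z\in B_{\Lambda(x,e)}$ and $\alpha_e(x)=1$ otherwise. Suppose that $\alpha_e$ violates a clause $C$. Suppose also that, for each variable $x$ of $C$, the context $\Lambda(x,e)$ is in the core and $(x,e)\notin P(\Lambda,z)$. Then $(C,e)$ is good. To see this, take a literal of $C$ that is satisfied by $x=\tau$.

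- If $\tau=0$, then $\alpha_e(x)=1$, so $z\notin B_{\Lambda(x,e)}$.
- If $\tau=1$, then $\alpha_e(x)=0$, so $z\in B_{\Lambda(x,e)}$. Since $(x,e)\notin P(\Lambda,z)$, we get $z+e\notin B_{\Lambda(x,e)}$.

In both cases the outcome is free.

As $\varphi$ is far, at least $\gamma mk$ tests $(C,e)$ have $C$ violated by $\alpha_e$. Each pair $(x,e)$ is involved in five tests, and $5|\Omega|=3mk$. Since $\Lambda$ is clean, the fraction of good tests is at least
$$\gamma-3\theta-3|P(\Lambda,z)|/|\Omega|.$$
With $\theta=\gamma/12$, a blocked pair must therefore have $|P(\Lambda,z)|>\theta|\Omega|$. The sum of $|P(\Lambda,z)|$ over all lines and all $z$ is the left side of (2). So there are at most $2\xi W|B|/(\theta|\Omega|)$ blocked pairs.

Thirdly, we return to claims. Say that a core claim $(\omega,y)$ is *obstructed* in direction $i$ if its line $\Lambda$ in that direction is clean and one of $(\Lambda,y)$ and $(\Lambda,y+d_i)$ is blocked. A blocked pair causes at most $2|\Omega|$ obstructions, so there are at most $4\xi W|B|/\theta$ obstructions in total. The number of claims obstructed in at least $\theta W/4$ directions is thus at most
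$$16\xi|B|/\theta^2\le|B|/56.$$

Every other core claim has at least $\theta W/4$ clean, unobstructed directions. Each such direction gives at least $(\gamma mk/2)^2$ rules with a free body. The total is at least $\beta R$. ■

**Proof of Lemma 4.** By Lemma 1, the rule links need $7R\mu\le K/4$ ports from each cloud. The groups need at most $K/4$. So at least $K/2$ ports of each cloud are unused at all times.

A port has at most eight neighbors in the skeleton, so a ball of radius $L$ contains at most $9^L$ ports. When the ports of one link or group are chosen in turn, the distance requirement excludes at most $\max\{k,7\}\cdot9^L<K/2$ ports. Hence a choice always exists.

When only the cloud links are present, each cycle is either a basic pair of parallel edges or follows a cycle of $H$. In the second case it is longer than $L$.

Now suppose that a new basic cycle is inserted. The only cycle made of new edges alone is that basic cycle. A cycle with both new and old edges contains a path of old edges between two distinct newly chosen ports, and this path is longer than $L$. The lemma follows by induction. ■

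**Proof of Lemma 5.** Set $b=\beta/60$ and $\eta=b/200$, and fix an integer $t$ with $(1-b/4)^t\le\eta$. Let
$$\epsilon_0=\min\Big\{\frac{\xi^2}2,\ \frac1{14(7t+1)}\Big\}.$$
These are all absolute constants. The proof has four parts.

Firstly, we record an expansion property of the oriented graph $H$.

(E) If $Y$ is a set of at most $(1-b)K$ vertices, then at most $\eta|Y|$ vertices have no directed path of length at most $t$ to the complement of $Y$.

The eigenvalue bound shows that at least $(6-2\sqrt5)|Y|(K-|Y|)/K\ge\frac32b|Y|$ edges join $Y$ to its complement. Half of them leave $Y$, because the orientation is Eulerian. Since out-degrees are 3, at least $b|Y|/4$ vertices of $Y$ have an out-neighbor outside $Y$. Delete these vertices from $Y$ and repeat. After $t$ rounds at most $\eta|Y|$ vertices remain, which proves (E).

Secondly, we choose a core. Let $Z$ be the set of contexts with more than $\xi kK/2$ ports in $U$. Then $|Z|\le(2\epsilon_0/\xi)|\Omega|^W\le\xi|\Omega|^W$. Take a core from Lemma 2, and let $X_0$ be the set of ports of core claims.

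Thirdly, we prove the following shrinking step.

(S) Every $Y\subseteq U\cap X_0$ has a subset $Y'$ with $|Y'|\le|Y|/14$ such that each port of $Y\setminus Y'$ has a derivation with at most $7t+1$ internal vertices and at most six leaves, all of whose leaves lie in $X_0\setminus Y$.

Let $B$ be the set of claims with more than $K/2$ ports in $Y$. Then $|B|\le2|Y|/K$. Since the core is disjoint from $Z$, each context has at most $\xi k$ claims in $B$. So Lemma 3 applies.

Call a port of a free claim *easy* if it reaches a port outside $Y$ by at most $t$ cloud links, and *hard* otherwise. By (E), applied in each free cloud, there are at most $\eta|Y|$ hard ports in total. An easy port has the required derivation, namely a chain.

It remains to treat the clouds of claims in $B$. Call a rule link with a free body *spoiled* if one of its body ports is hard. A port belongs to at most one rule link, so at most $\eta|Y|$ links are spoiled.

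Discard the claims of $B$ that are exceptions in Lemma 3. Also discard those whose clouds contain the heads of more than $bK$ spoiled links. The discarded clouds contain at most
$$\frac{K|B|}{56}+\frac{\eta|Y|}{b}\le\Big(\frac1{28}+\frac1{200}\Big)|Y|$$
ports.

We have $R\mu\ge K/28-R\ge K/30$. So the cloud of any other claim of $B$ contains the heads of at least $\beta R\mu\ge2bK$ links with free bodies. At least $bK$ of these links are unspoiled, and their heads are distinct. By (E), all but $\eta K$ ports of the cloud reach such a head by at most $t$ cloud links. For each such port, follow that chain, apply the unspoiled link, and then follow the chains of its six easy body ports. This gives the required derivation. Over all these clouds, at most $\eta K|B|\le2\eta|Y|$ ports are left out.

Let $Y'$ consist of the ports of $Y$ that are hard, lie in a discarded cloud, or were left out. Then
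$$|Y'|\le\Big(3\eta+\frac1{28}+\frac1{200}\Big)|Y|\le\frac{|Y|}{14}.$$
This proves (S).

Fourthly, we iterate. Put $Y_0=U\cap X_0$ and $Y_{j+1}=Y_j'$. Then $|Y_j|\le14^{-j}|U|$, so $Y_j$ is eventually empty.

Every port of $X_0\setminus Y_j$ has a derivation that avoids $U$ and has size at most $(7t+1)7^j$. For $j=0$, a single vertex suffices. For a port of $Y_j\setminus Y_{j+1}$, take the derivation from (S) and expand its leaves by induction. The resulting size is at most
$$(7t+1)(1+6\cdot7^j)\le(7t+1)7^{j+1}.$$

Using for each port the first $j$ at which it lies outside $Y_j$, the total size over all ports of $X_0$ is at most
$$|X|+\sum_{j\ge0}14^{-j}|U|(7t+1)7^{j+1}=|X|+14(7t+1)|U|\le2|X|.$$

The core contexts have at least $\frac12|\Omega|^W\cdot\frac K5=|X|/(10k)$ groups, and these groups are pairwise disjoint. At most $2|X|/(40k)$ of them have total size above $40k$. At least $|X|/(20k)$ remain. ■

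**Proof of Lemma 6.** A closed trail is an edge-disjoint union of cycles. So by Lemma 4, every closed trail of $F$ with at most $L$ edges is a union of whole basic cycles.

Let $Q$ be a directed cycle of $D$ with at most $L$ arcs. Its non-internal arcs form a nonempty closed trail of $F$. Therefore $Q$ contains either all or none of the arcs of each link and each group. In the first case we say that the link or group is *used*.

We first show that some group is used. Suppose not. If a used link has head $p$, then $Q$ enters $p^{\rm in}$ by an arc of another used link, which has $p$ in its body. Repeating this argument gives a cyclic sequence of distinct used links in which the head of each lies in the body of the next.

From each of these links, take the part of its basic cycle that runs from its own head to the head of the previous link. These parts form a nonempty closed trail. The trail has at most $L$ edges, because all of them come from $Q$, and it contains no whole basic cycle. This is a contradiction.

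Let $q_0$ be the true port of a used group. Then $Q$ enters $q_0^{\rm in}$ by an arc of that group. Suppose that $q_j$ is true and that $q_j^{\rm in}$ lies on $Q$. If $Q$ continues to $q_j^{\rm pre}$, then it contains $q_j^{\rm mid}$, and we are done. Otherwise $Q$ uses a link with head $q_j$. This link has a true body port $q_{j+1}$. For a cloud link this is immediate, and for a rule link it follows from Lemma 1. The cycle $Q$ enters $q_{j+1}^{\rm in}$ by an arc of this link.

Since $Q$ enters each vertex only once, $q_{j+1}$ differs from $q_0$ and determines $q_j$. So the sequence $q_0,q_1,\dots$ never repeats a port. It must therefore end at a true port whose mid vertex lies on $Q$. ■

**Proof of Lemma 7.** We show that a derivation of $p$ of size $\nu$ gives a walk from $p^{\rm in}$ to $p^{\rm out}$ with at most $4\nu-1$ arcs, whose mid vertices are exactly those of the leaves.

For a single leaf, use the three internal arcs. Otherwise, join the walks of the $r$ subtrees by the $r+1$ arcs of the link at the root. By induction this uses at most $(r+1)+4(\nu-1)-r\le4\nu-1$ arcs.

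Joining the walks of $p_1,\dots,p_k$ by the $k$ arcs of the group gives a closed walk with at most $4\cdot40k$ arcs, as required. ■

**Proof of Theorem 3.** Use the network of Section VI-B, with $s=|X|/k+1$ and $c_0=\epsilon_0/2$.

*Size.* We have $|X|=(Nk)^WkK$, where $W=O(\log k)$ and $K=O(kR\cdot12^L)$. Hence $|X|\le(2^kN^{\log k})^{O(1)}$. By (1),
$$6M_0|X|^2\le n\le10M_0|X|^2.$$
Every step of the construction takes time polynomial in $n$. Also $c_0ks\le\epsilon_0|X|\le\delta^2n$, because $|X|\ge12^L\ge\delta^{-2}$.

*Satisfiable case.* Seed the hub and the mid nodes of the $|X|/k$ true ports. These are $s$ seeds.

We claim that a reverse walk that reaches a relay node within $L$ steps succeeds. If it repeats no node, it succeeds at the hub at the latest. Otherwise its first repetition closes a walk in $D$ with at most $L$ arcs. That walk contains a directed cycle, so by Lemma 6 a seed was visited before the repetition.

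From any node in a class of $D$, the walk is in an in or out class within two steps. By Observation 1, it then enters a relay node with probability at least $1/6$. So the probability that it avoids the relays for $L$ steps is at most
$$(5/6)^{L/3}=(5/6)^{9600k}\le2^{-2400k}=\delta^2.$$
The relay nodes and the hub are always influenced. By Property 1, the influence is at least $(1-\delta^2)n$.

*Far case.* Let $|S|\le c_0ks\le\epsilon_0|X|$, and let $U$ be the set of ports whose mid nodes lie in $S$. Since $|S|\le M/2$, each class of size $M$ contains at least $M/2$ non-seeds.

By Lemmas 5 and 7, at least $|X|/(20k)$ groups have a closed walk as in Lemma 7. Fix one of them, and start a reverse walk at a non-seed of its class $p_1^{\rm in}$. Consider the event that the reverse walk follows the closed walk twice, class by class, and visits only non-seeds.

This event involves at most $320k$ steps. Each step has conditional probability at least $1/12$:

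- From an in or out class, Observation 1 gives at least $(M/2)/(6M)$.
- From a pre class, the step is forced, and it leads to a mid node outside $S$.
- From a mid node, the probability is at least $1/2$.

On this event the walk visits some mid node twice without meeting a seed, so it fails.

Distinct groups have distinct starting classes. By Property 1 and (1),
$$n-\sigma(S)\ \ge\ \frac{|X|}{20k}\cdot\frac M2\cdot12^{-320k}\ \ge\ \frac{12^{-320k}}{200k}\,n\ \ge\ \delta n.$$
The last step uses $12^{320}<2^{1148}$ and $200k\le2^{8k}$. ■

**Proof of Theorem 1.** Let $\varphi$ be an instance of the gap problem of Property 2. We may assume that $N$ is sufficiently large in terms of $\rho$ and $a$. Let $k$ be the least power of two that is at least $\log N\cdot\log\log N$. Then $N^{\log k}\le2^{2k}$.

Apply Theorem 3 with $M_0=2^{\lceil2400k/a\rceil}$, and let $n_0$ be the number of nodes obtained. Put
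$$J=\lfloor(1-\delta^2)n_0\rfloor,\qquad n=\lceil J/\rho\rceil.$$
Then $J=\lfloor\rho n\rfloor$ and $n_0\le n\le2n_0/\rho$. Add $n-n_0$ isolated nodes. We have $\ln n\le c_2k/a$ for an absolute constant $c_2$. Set $c=c_0/c_2$.

If $\varphi$ is satisfiable, then $\mathrm{OPT}\le s$. So an algorithm as in the theorem returns at most $c\,a\ln n\cdot s\le c_0ks$ seeds.

Suppose that $\varphi$ is far and $|S|\le c_0ks$. The isolated nodes contribute at most $|S|\le\delta^2n_0$ to the influence, so
$$\sigma(S)\le(1-\delta+\delta^2)n_0.$$
On the other hand, $n^{-a}\le M_0^{-a}\le\delta^2$ and $\delta^2n_0\ge1$. Therefore
$$J-n^{1-a}\ \ge\ \big(1-(2+2/\rho)\delta^2\big)n_0\ >\ (1-\delta+\delta^2)n_0,$$
where the last inequality holds because $\delta$ tends to 0 as $N$ grows. So the algorithm must return more than $c_0ks$ seeds.

The size of the output thus distinguishes the two cases, in time $2^{O(k)}=N^{O(\log\log N)}$. By Property 2, $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. A bounded-error algorithm gives a bounded-error decision procedure in the same way. ■

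**Proof of Theorem 2.** Let $k$ be the largest power of two such that $\delta=2^{-1200k}\ge4\epsilon$. For sufficiently small $\epsilon$ we have $k\ge2$ and $k\ge\log(1/(4\epsilon))/2400$. Hence $c_0k\ge c\ln(1/\epsilon)$ for an absolute constant $c>0$.

Apply Theorem 3 with $M_0=\delta^{-2}$. Since $k$ is a constant, this takes polynomial time. Put $J=\lfloor(1-\delta^2)n\rfloor$, so that $J<n$. Then
$$(1-\epsilon)J\ge(1-\epsilon-2\delta^2)n>(1-\delta)n.$$

If $\varphi$ is satisfiable, then $\mathrm{OPT}\le s$, and an algorithm as in the theorem returns at most $c_0ks$ seeds. If $\varphi$ is far, every set with influence at least $(1-\epsilon)J$ has more than $c_0ks$ seeds. The algorithm would therefore solve the gap problem of Property 2 in polynomial time, which implies $\mathrm P=\mathrm{NP}$. ■
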